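# Optimal multipliers for hyperbolic certificates of nonnegativity

Claude

*Autonomous unpublished manuscript*

***Abstract*— We determine how large a multiplier is needed to turn a nonnegative form into a hyperbolic certificate of nonnegativity, that is, a Wronskian of a hyperbolic polynomial composed with a homogeneous polynomial map. For forms of degree $2r\ge 4$, the multiplier $\|x\|^{2r-2}$ always suffices. In sufficiently many variables its degree cannot be lowered, even if the multiplier may depend on the form and sums of certificates are allowed. For positive definite forms in at least four variables, we find the least power of $\|x\|$ that always suffices. The exponent is $2r/3$ when $3$ divides $r$, and is within $16/3$ of this in general. We also show that one hyperbolic polynomial, depending only on the degree and the number of variables, certifies every nonnegative form with the multiplier $\|x\|^{2r+2}$. One cubic does so with a multiplier of degree at most $2r+8$.**

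## I. EXTENDED ABSTRACT

By Artin's solution of Hilbert's 17th problem [1], every nonnegative form becomes a sum of squares after multiplication by a suitable nonzero form. The multiplier is hard to control. Unless all nonnegative forms of the given degree and number of variables are sums of squares, no single multiplier works for all of them [2]. Even for quartics, the degree of a sum-of-squares multiplier must grow with the number of variables [3].

Saunderson [4], [5] proposed a different class of certificates, built from a nonnegative form that Kummer, Plaumann, and Vinzant [6] associate with a hyperbolic polynomial. To recover sums of squares from the determinant, he multiplies them by a power of a fixed positive definite form [4, Theorem 1.6]. There the multiplier serves only to balance degrees. Which forms can be certified once such a multiplier is allowed, and how large must it be?

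The closest earlier results do not use multipliers. Ng and Saunderson [7] showed that some nonnegative forms are not hyperbolic certificates, and found a quartic that is not a sum of them. Cao and Wang [8] showed that every nonnegative form $f$ has a certificate of a more general kind, which uses a full Bézoutian matrix. As they point out, their hyperbolic polynomial depends on $f$, and its hyperbolicity rests on the nonnegativity of $f$.

A small change to the construction in [8] shows that $\|x\|^{2r-2}$ is a valid multiplier for every nonnegative form of degree $2r$ (Proposition 1.4). For $r\geq 2$, our main contributions are:

- to show that, in sufficiently many variables, some nonnegative form admits no multiplier of smaller degree, even for sums of certificates (Theorem 1.6);
- to find, in four or more variables, the least power of $\|x\|$ that works for all positive definite forms, which is about one third of their degree (Theorem 1.9);
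- to show that the hyperbolic polynomial can be chosen independently of the form, and can be a cubic, with a multiplier of degree at most $2r+8$ (Theorem 1.14).

### A. Hyperbolic polynomials and hyperbolic certificates

Let $H_{m,j}$ be the space of real forms of degree $j$ in $m$ variables, and let $P_{m,2r}\subseteq H_{m,2r}$ be the cone of nonnegative forms. All norms are Euclidean. We write $D_up$ for the derivative of $p$ in the direction $u$.

A form $p\in H_{n,d}$ is *hyperbolic with respect to* $e$ if $p(e)>0$ and $t\mapsto p(te-z)$ is real-rooted for every $z\in\mathbb R^n$. The points $z$ for which all these roots are nonnegative make up the *hyperbolicity cone* $\Lambda_+(p,e)$. Put

$$\phi_{p,e}(z)[u]=D_ep(z)\,D_up(z)-p(z)\,D_eD_up(z). \tag{1}$$

*Theorem 1.1 (Kummer, Plaumann, Vinzant):* If $u\in\Lambda_+(p,e)$, then $\phi_{p,e}(z)[u]\ge0$ for all $z\in\mathbb R^n$.

This is part of [6, Theorem 3.1]. For $p$ that is not squarefree, see [5, Remark 3.8].

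*Definition 1.2:* A *hyperbolic certificate of type* $(d,k)$ is a form $\phi_{p,e}(F(x))[u]$, where $p$ is hyperbolic of degree $d$ with respect to $e$, the point $u$ lies in $\Lambda_+(p,e)$, and $F$ is a homogeneous polynomial map of degree $k$.

This is [4, Definition 1.2] with the degrees recorded. A nonzero certificate of type $(d,k)$ has degree $2(d-1)k$.

The certificates with $d=2$ are exactly the sums of squares. Indeed, (1) is then a nonnegative quadratic form, and $p=t^2-\|y\|^2$ with $e=(1,0)$ gives $\phi_{p,e}(0,y)[e]=2\|y\|^2$.

Our lower bounds use only the shape of (1) and its nonnegativity. They therefore also apply to the *hyperwrons* of [7], where both directions may lie on the boundary of the cone. All the certificates we construct have $u=e$.

### B. Certificates from Chebyshev polynomials

Each of our constructions uses the following lemma. For $d=3$, the hyperbolic polynomial in its proof is a rescaling of the cubic normal form used in [5].

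*Lemma 1.3:* Let $q$ be a form of degree $d\ge2$ on a Euclidean space $E$, with $|q|\le1$ on the unit sphere. Let $G:\mathbb R^m\to E$ be a homogeneous polynomial map of degree $k$ with $\|G(x)\|=\|x\|^k$, and assume that $dk$ is even. Suppose that $f\in H_{m,2r}$, that $r\le(d-1)k$, and that for some $\varepsilon>0$,

$$q(G(x))=1-\varepsilon f(x)\quad\text{whenever }\|x\|=1 .$$

Then $\|x\|^{2(d-1)k-2r}f$ is a hyperbolic certificate of type $(d,k)$.

*Proof:* Let $T_d$ be the Chebyshev polynomial, so that $T_d(\cos\theta)=\cos d\theta$. Put $\tau=\cos(\lfloor d/2\rfloor\pi/d)$ and $\sigma=T_d(\tau)=\pm1$. Since $T_d$ has the parity of $d$,

$$p(t,y)=\|y\|^d\,T_d(t/\|y\|)-\sigma q(y)$$

is a form of degree $d$. It is hyperbolic with respect to $e=(1,0)$, because $T_d-c$ is real-rooted whenever $|c|\le1$.

We have $T_d'(\tau)=0$, and the Chebyshev differential equation gives $T_d''(\tau)=-\sigma d^2/(1-\tau^2)$. Hence

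$$\phi_{p,e}(\tau,y)[e]=\frac{d^2}{1-\tau^2}\,(1-q(y))\quad\text{whenever }\|y\|=1 .$$

The map $F(x)=(\tau\|x\|^k,G(x))$ is polynomial, since either $k$ is even or $\tau=0$. After scaling $F$ by a positive constant, $\phi_{p,e}(F(x))[e]$ equals $f(x)$ on the unit sphere. The result follows by homogeneity. ∎

*Proposition 1.4:* If $f\in P_{m,2r}$ with $r\geq1$, then $\|x\|^{2r-2}f$ is a hyperbolic certificate of type $(2r,1)$.

*Proof:* In Lemma 1.3 take $G(x)=x$ and $q=\|x\|^{2r}-\varepsilon f$, with $\varepsilon$ small. ∎

The idea of subtracting $\varepsilon f$ from a hyperbolic polynomial with double roots appears in [8, Proposition 3.2].

*Example 1.5 (Motzkin form):* The form $M=x_1^4x_2^2+x_1^2x_2^4+x_3^6-3x_1^2x_2^2x_3^2$ satisfies $0\le M\le\|x\|^6$. The construction gives

$$p=32t^6-48t^4\|x\|^2+18t^2\|x\|^4-M(x),\qquad \phi_{p,e}(0,x)[e]=36\|x\|^4M(x).$$

### C. The optimal multiplier for nonnegative forms

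We now show that the degree in Proposition 1.4 is the best bound that holds in any number of variables.

*Theorem 1.6:* Let $r\ge2$, and let $m$ be sufficiently large in terms of $r$. There is $f\in P_{m,2r}$ such that $gf$ is not a sum of hyperbolic certificates for any nonzero form $g$ of degree less than $2r-2$.

As in Hilbert's argument for sums of squares [9], the obstruction comes from real zeros. Call points $(1,\xi_1),\dots,(1,\xi_N)\in\mathbb R^m$ *generic* if the $N(m-1)$ coordinates of the $\xi_i$ are algebraically independent over $\mathbb Q$.

*Lemma 1.7:* If a nonzero hyperbolic certificate $W\in H_{m,2h}$ with $h\geq1$ vanishes at $N$ generic points, then $N\le7m^h$.

*Proof:* Write $W=\Delta\circ F$, where

$$\Delta=bc-ps,\qquad b=D_ep,\quad c=D_up,\quad s=D_eD_up .$$

The form $p\circ F$ has degree greater than $h$, so we eliminate it. For $v\in\mathbb R^n$ put

$$\Omega_v=s\,D_v\Delta-\Delta\,D_vs=s\,(b\,D_vc+c\,D_vb-s\,D_vp)-bc\,D_vs. \tag{2}$$

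Since $\Delta\ge0$, its gradient vanishes at its real zeros. Thus $\Omega_v\circ F$ vanishes at all real zeros of $W$. By Euler's identity, $\Omega_z(z)=d\,s(z)\Delta(z)$, where $d=\deg p$.

If $s\circ F\ne0$, choose $x_0$ with $s(F(x_0))W(x_0)\ne0$, and set $v=F(x_0)$ and $\Omega=\Omega_v\circ F$. If $s\circ F=0$, set $v=0$ and $\Omega=W=(bc)\circ F$. In both cases $\Omega$ is a nonzero form that vanishes at the $N$ points. By (2), it is a polynomial with integer coefficients in the compositions with $F$ of

$$b,\quad c,\quad s,\quad D_vb,\quad D_vc,\quad D_vs,\quad D_vp .$$

Each of these seven compositions is a form of degree at most $h$, and so has at most $m^h$ coefficients. The coefficients of $\Omega$ therefore lie in a field $K$ of transcendence degree at most $7m^h$ over $\mathbb Q$.

Each $\xi_i$ satisfies a nontrivial polynomial equation over $K$. Comparing transcendence degrees gives $N(m-1)\le7m^h+N(m-2)$. ∎

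Next we construct nonnegative forms with many more generic zeros. Progression-free sets enter much as they do in the construction of Ruzsa and Szemerédi [10].

*Lemma 1.8:* Let $r\ge2$ and $\ell\ge1$. Put $Q=2^\ell+1$ and $m=2r(Q-1)+1$. Then some nonzero $f\in P_{m,2r}$ vanishes at $\ell Q^{2r-2}$ generic points.

*Proof:* Let $\mathcal A$ be the affine space of real arrays $(x_{i,y})$, indexed by $1\le i\le2r$ and $y\in\mathbb Z/Q$, with $\sum_yx_{i,y}=1$ for each $i$. It has dimension $m-1$. Identify $a\in\Gamma=(\mathbb Z/Q)^{2r}$ with the $0/1$ array whose ones are in the positions $(i,a_i)$.

*Step 1: a subset of $\Gamma$.* The set $B=\{1,2,4,\dots,2^{\ell-1}\}\subset\mathbb Z/Q$ contains no progression $b,b+\delta,b+2\delta$ with $\delta\ne0$. This is because a congruence $2^i+2^j\equiv2\cdot2^{l}$ among its elements is an equality of integers, which forces $i=j=l$. Put

$$Z=\Big\{a\in\Gamma:\ \sum_ia_i=0,\ \ a_2+2a_3\in B\Big\},\qquad |Z|=\ell Q^{2r-2}.$$

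The *$j$-line* through a point of $\Gamma$ is the set obtained by varying its $j$th entry. Every such line contains at most one point of $Z$.

Let $a\in Z$, and let $a'$ be obtained by changing $a_i$ to some $y\ne a_i$. We claim that the $j$-line through $a'$ misses $Z$ for some $j\in\{1,2,3\}$. The only point of that line that could lie in $Z$ is found by adding $\delta=a_i-y\neq0$ to $a'_j$. If all three such points were in $Z$, then $B$ would contain $b,b+\delta,b+2\delta$ with $b=a_2'+2a_3'$. This proves the claim. Note that $j\ne i$, since the $i$-line through $a'$ contains $a$.

*Step 2: interpolation.* For $a,i,y,j$ as above, consider the monomial of degree $2r$

$$\mu_{a,i,y}=x_{i,y}\prod_{l\ne j}x_{l,a_l}.$$

It contains both $x_{i,y}$ and $x_{i,a_i}$, so it vanishes on $\Gamma$. Its differential at a point of $\Gamma$ is zero unless exactly one factor vanishes there. That happens only on the $j$-lines through $a$ and $a'$. So the differential vanishes on $Z\setminus\{a\}$, and at $a$ it is $dx_{i,y}$.

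For fixed $a$, the functions $x_{i,y}$ with $y\ne a_i$ are coordinates on $\mathcal A$. Also, for any $a\in\Gamma$, the monomial $\prod_ix_{i,a_i}$ restricts to the indicator function of $a$ on $\Gamma$. Hence a polynomial of degree at most $2r$ on $\mathcal A$ can be given arbitrary values on $\Gamma$ together with arbitrary gradients on $Z$.

*Step 3: perturbation.* The polynomial

$$f_0=(1+\|x\|^2)^{r-2}\sum_{i,y}(x_{i,y}^2-x_{i,y})^2$$

is nonnegative on $\mathcal A$, with zero set $\Gamma$. Its Hessians on $\Gamma$ and its part of degree $2r$ are positive definite.

By Step 2, choose $f_1$ of degree at most $2r$ that equals $1$ on $\Gamma\setminus Z$ and vanishes, with its gradient, on $Z$. Then $f_1>0$ on a neighborhood of $\Gamma\setminus Z$, and $|f_1|\le Cf_0$ outside that neighborhood for some $C$. So for small $\varepsilon>0$, the polynomial $f_2=f_0+\varepsilon f_1$ is nonnegative with zero set $Z$. Its Hessians on $Z$ and its part of degree $2r$ are still positive definite.

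Move $Z$ to a nearby configuration $Z'$ with algebraically independent coordinates. The map that evaluates values and gradients on $Z'$ is a small perturbation of a surjective linear map. Hence there is $f$ of degree at most $2r$ that vanishes with its gradient on $Z'$, and that tends to $f_2$ as $Z'\to Z$.

For $Z'$ close enough to $Z$, this $f$ is convex on fixed small balls around the points of $Z$ and is positive outside them. Each ball contains a point of $Z'$, so $f\ge0$. Homogenizing completes the proof. ∎

*Proof of Theorem 1.6:* Take $f$ from Lemma 1.8 with $\ell>7(2r)^{2r-2}$. Since $m\le2rQ$, it has more than $7m^{2r-2}$ generic zeros.

Suppose that $gf$ is a sum of certificates, where $g\ne0$ and $\deg g<2r-2$. The summands are nonnegative forms, so they all vanish at these zeros. At least one of them is nonzero and has degree $2h=\deg(gf)$, where $h\le2r-2$. This contradicts Lemma 1.7.

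For larger $m$, regard $f$ as a form in more variables. Given a representation of $gf$, substitute linear forms in the old variables for the new ones, chosen so that $g$ stays nonzero. This takes certificates to certificates and reduces to the case just treated. ∎

### D. The optimal multiplier for positive definite forms

For forms without real zeros, a much smaller multiplier suffices.

*Theorem 1.9:* Let $m\ge4$, $r\ge2$, and $0\le j<r$. The following are equivalent.

1. For every positive definite $f\in H_{m,2r}$, the form $\|x\|^{2j}f$ is a hyperbolic certificate.
2. There are integers $d\ge3$ and $k\geq1$ such that $r+j=(d-1)k$, the product $dk$ is even, and $dk\ge2r$.

The least such $j$ satisfies $r/3\le j\le(r+8)/3$, and it equals $r/3$ if $3$ divides $r$.

For example, for forms of degree $4,6,8,10,12$, the least exponents $2j$ are $2,2,4,6,4$.

The construction uses the Veronese map $\nu(x)=x^{\otimes k}$. Its image spans the space $E_k$ of symmetric tensors, and $\|\nu(x)\|=\|x\|^k$. Let $X=\{\nu(x):\|x\|=1\}$. When $k=2l$, we view elements of $E_k$ as symmetric matrices acting on $(\mathbb R^m)^{\otimes l}$.

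Netzer [11, Theorem 2.5] uses the trace of a cube to single out the Veronese surface. We need a quantitative version, and its proof uses the swap argument familiar from product-state testing [12].

*Lemma 1.10:* Let $k=2l$. There is $c>0$ such that $1-\operatorname{tr}Y^3\ge c\operatorname{dist}(Y,X)^2$ for all unit vectors $Y\in E_k$. On $X$ we have $\operatorname{tr}Y^3=1$.

*Proof:* The second statement holds because the points of $X$ are rank-one projections.

Let $\lambda$ be the largest eigenvalue of $Y$, so that $\operatorname{tr}Y^3\le\lambda$. The case $\lambda\le0$ is clear. Otherwise a unit eigenvector $v$ for $\lambda$ lies in the range of $Y$, and so is a symmetric tensor. Put

$$\eta^2=\|Y-v\otimes v\|^2=2-2\lambda\le2(1-\operatorname{tr}Y^3).$$

Swapping tensor positions $1$ and $l+1$ is an isometry that fixes $Y$, so it moves $v\otimes v$ by at most $2\eta$. Write $v$ as an $m\times m^{l-1}$ matrix $V$ and let $\rho=VV^T$, which has trace one. The inner product of $v\otimes v$ with its swap is $\operatorname{tr}\rho^2$. A top unit eigenvector $x$ of $\rho$ therefore satisfies

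$$x^T\rho x\ge\operatorname{tr}\rho^2\ge1-2\eta^2 .$$

Let $\Pi_i$ apply the projection $xx^T$ in position $i$. By symmetry, $\langle v,\Pi_iv\rangle=x^T\rho x$ for all $i$. These projections commute, so $I-\Pi_1\cdots\Pi_l\preceq\sum_i(I-\Pi_i)$. Hence

$$\|v\otimes v-\nu(x)\|^2=2-2\langle v,x^{\otimes l}\rangle^2\le4l\eta^2,$$

and $\operatorname{dist}(Y,X)\le(1+2\sqrt l)\eta$. ∎

For the converse we use the theorems of Noether–Lefschetz ($m=4$, see [13]) and Grothendieck–Lefschetz ($m\ge5$, see [14, Chapter IV]). Let $m\ge4$ and $2r\ge4$. For $f$ outside a countable union of proper algebraic subsets, the complex projective hypersurface $f=0$ is smooth and its Picard group is generated by the hyperplane class. Its homogeneous coordinate ring $\mathbb C[x]/(f)$ is then a unique factorization domain. Call such an $f$ *factorial*. In particular, almost every real $f\in H_{m,2r}$ is factorial.

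*Lemma 1.11:* Let $f\in H_{m,2r}$ be factorial. Suppose that $gf=\phi_{p,e}(F(x))[u]$ is a nonzero certificate of degree less than $4r$. Then $(D_eD_up)\circ F$ is nonzero and divides $g$.

*Proof:* Write $gf=bc-as$, where $a,b,c,s$ are the compositions of $p,D_ep,D_up,D_eD_up$ with $F$. The forms $b,c,s$ have degree less than $2r$. If $s=0$, the irreducible form $f$ divides the nonzero product $bc$, which is impossible. So $s\neq0$.

We claim that $s$ divides $bc$, and may assume that $bc\ne0$. In $R=\mathbb C[x]/(f)$ we have $bc=as$. Unique factorization gives $s=\beta\delta$, $b=\alpha\beta$, and $c=\gamma\delta$ in $R$. The factors are homogeneous, since $R$ is a graded domain. As $R$ and $\mathbb C[x]$ agree in degrees less than $2r$, these three identities hold in $\mathbb C[x]$. This proves the claim.

It follows that $s$ divides $gf$. Since $s$ is coprime to $f$, it divides $g$. ∎

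*Proof of Theorem 1.9:* Assume statement 2. We first find a form $q_0$ of degree $d$ on $E_k$ that equals $1$ on $X$ and satisfies $|q_0|<1$ at all unit vectors outside $X\cup(-X)$.

If $d$ is odd, then $k$ is even, and we take $q_0=\|Y\|^{d-3}\operatorname{tr}Y^3$ by Lemma 1.10. If $d$ is even, let $S(Y)$ be the sum of the squared $2\times2$ minors of $Y$, viewed as an $m\times m^{k-1}$ matrix. A symmetric tensor has $S(Y)=0$ exactly when it is a multiple of some $\nu(x)$. We take $q_0=\|Y\|^d-\delta\|Y\|^{d-4}S(Y)$ with $\delta>0$ small.

Every monomial of degree $dk$ is a product of $d$ monomials of degree $k$. So there is a form $\tilde f$ of degree $d$ with $\tilde f(\nu(x))=\|x\|^{dk-2r}f(x)$. If $f$ is positive definite, then $\tilde f>0$ near $X$.

For small $\varepsilon>0$, the form $q=q_0-\varepsilon\tilde f$ therefore satisfies $|q|\le1$ at unit vectors near $X$, and hence near $-X$. It satisfies the same bound on the rest of the sphere by compactness. Lemma 1.3 with $G=\nu$ gives statement 1.

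Now assume statement 1. Not every form in $P_{m,2r}$ is a sum of squares [9]. By Reznick's theorem [2], there is then $f\in P_{m,2r}$ such that $\|x\|^{2j}f$ is not a sum of squares. The cone of sums of squares is closed, so we may perturb $f$ to be positive definite and factorial.

Let $(d,k)$ be the type of a certificate equal to $\|x\|^{2j}f$. Then $d\ge3$ and $(d-1)k=r+j<2r$. By Lemma 1.11, a real form of degree $(d-2)k$ divides $\|x\|^{2j}$. Such a form has no nontrivial real zeros, so its degree is even, and hence $dk$ is even. Moreover $(d-2)k\le2j=2(d-1)k-2r$, which says that $dk\ge2r$.

Finally, statement 2 gives $r+j\ge\frac23dk\ge\frac43r$. The types $(2r,1)$ and $(3,2\lceil r/3\rceil)$ show that the least $j$ is at most $\min\{r-1,\,4\lceil r/3\rceil-r\}$. ∎

The gap between Theorems 1.6 and 1.9 shows a further difference from sums of squares.

*Corollary 1.12:* For large $m$, neither the set of hyperbolic certificates in $H_{m,8}$ nor its convex hull is closed.

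*Proof:* Let $f$ be a sextic from Theorem 1.6. By Theorem 1.9, $\|x\|^2(f+\varepsilon\|x\|^6)$ is a certificate for every $\varepsilon>0$. Its limit $\|x\|^2f$ is not a sum of certificates. ∎

### E. Certificates from hyperbolic cubics

Hyperbolic quadratics give only sums of squares. Cubics already give all nonnegative forms on the sphere.

*Theorem 1.13:* Let $f\in P_{m,2r}$ with $r\geq1$, and let $k\ge r$ be even. Then $\|x\|^{4k-2r}f$ is a hyperbolic certificate of type $(3,k)$.

For $r\geq2$ and large $m$, Theorem 1.6 shows that the bound $k\ge r$ cannot be lowered.

*Proof:* Multiplying by $\|x\|^{2k-2r}$, we may assume that $\deg f=2k$. We extend $f$ from $X$ as before, but now we also control the gradient of the extension.

We claim that for all $f\in H_{m,2k}$ and $g\in H_{m,k}$ there is a cubic form $\tilde f$ on $E_k$ with

$$(D_{\nu(y)}\tilde f)(\nu(x))=(3-2k)f(x)g(y)+\tfrac1k\,(D_yf)(x)\,(D_xg)(y) \tag{3}$$

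for all $x,y\in\mathbb R^m$. The right side is bilinear in $(f,g)$. So it suffices to treat $f=\lambda^{2k}$ and $g=\mu^k$, where $\lambda$ and $\mu$ are linear forms.

For $0\le a\le k$, let $Y_a$ be the linear form on $E_k$ with $Y_a\circ\nu=\lambda^{k-a}\mu^a$, and put

$$K_a=\lambda(x)^{k+a}\mu(x)^{k-a}\lambda(y)^{k-a}\mu(y)^a .$$

The right side of (3) is $(3-2k)K_k+2kK_{k-1}$. If $a+b+c=k$, the left side for $\tilde f=Y_aY_bY_c$ is $K_a+K_b+K_c$.

Work modulo the span of these sums. Comparing the triples $(a,1,k-a-1)$ and $(a+1,0,k-a-1)$ gives $K_{a+1}-K_a\equiv K_1-K_0$. Therefore

$$(3-2k)K_k+2kK_{k-1}\equiv3K_0+k(K_1-K_0)\equiv K_0+K_0+K_k\equiv0,$$

which proves the claim.

Apply the claim to the given $f$ and to $g=\|x\|^k$. Setting $y=x$ in (3) gives $\tilde f(\nu(x))=\|x\|^kf(x)$.

Since $f\ge0$, Taylor's theorem in the direction $-\nabla f$ gives $\|\nabla f\|=O(\sqrt f)$ on the unit sphere. The tensors $\nu(y)$ span $E_k$, so (3) yields $\|\nabla\tilde f(\nu(x))\|=O(\sqrt{f(x)})$ there as well.

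Let $Y\in E_k$ be a unit vector, and let $\nu(x)\in X$ be a nearest point, at distance $\delta$. With constants independent of $Y$,

$$\tilde f(Y)\ge f(x)-C\sqrt{f(x)}\,\delta-C\delta^2\ge-C'\delta^2 .$$

By Lemma 1.10, $q=\operatorname{tr}Y^3-\varepsilon\tilde f$ is at most $1$ on the unit sphere for small $\varepsilon>0$. As $q$ is odd, $|q|\le1$ there. Lemma 1.3 now applies with $G=\nu$. ∎

### F. One hyperbolic polynomial for all nonnegative forms

So far $p$ has depended on $f$, so checking a certificate includes checking that $p$ is hyperbolic. We now remove this dependence. Nonnegativity of $f$ is then witnessed by a polynomial identity in which only $F$ varies.

*Theorem 1.14:* Fix $m,r\ge1$.

1. There is a hyperbolic polynomial $p$ of degree $2r+2$, with direction $e$, such that $f\in H_{m,2r}$ is nonnegative if and only if
$$\|x\|^{2r+2}f(x)=\phi_{p,e}(F(x))[e]$$
for some linear map $F$.
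2. Let $k\in\{r+1,r+2\}$ be even. There is a hyperbolic cubic $p$, with direction $e$, such that $f\in H_{m,2r}$ is nonnegative if and only if
$$\|x\|^{4k-2r}f(x)=\phi_{p,e}(F(x))[e]$$
for some homogeneous polynomial map $F$ of degree $k$.

We first place all nonnegative forms in one polynomial family, and then encode that family in one form. Both steps cancel first-order errors and absorb the rest in a quadratic penalty, in the spirit of Fletcher's exact penalty function [15].

*Lemma 1.15:* There is a polynomial map $w\mapsto f_w$ from some $\mathbb R^n$ to $H_{m,2r}$ with the following properties. The form $f_w$ is nonnegative whenever $\|w\|\le2$. Every $f\in P_{m,2r}$ with $\|f\|\le1$ equals $f_w$ for some unit vector $w$.

*Proof:* A compact semialgebraic set that is connected by analytic paths is the projection of an irreducible compact nonsingular real algebraic set [16, Corollary 1.22]. So the convex set $S=\{f\in P_{m,2r}:\|f\|\le1\}$ equals $\pi(Z)$ for such an algebraic set $Z$ and a linear map $\pi$.

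Let $\theta$ be a vector of generators of the vanishing ideal of $Z$, and let $J$ be its Jacobian matrix. On $Z$, the matrix $J$ has constant rank and its kernel is the tangent space. It follows that the pseudoinverse $J^+$ is bounded on $Z$, and that $\operatorname{dist}(z,Z)=O(\|\theta(z)\|)$ on bounded sets.

For a matrix variable $M$ of the same shape as $J^T$, put

$$\rho(z,M)=\|\theta(z)\|^2+\|J(z)-J(z)MJ(z)\|^2 .$$

Choose a ball about the origin, of radius $R>0$, that contains $(z,J(z)^+)$ for all $z\in Z$. Let $(z,M)$ range over the ball of radius $2R$, and let $z_0\in Z$ be nearest to $z$. With $\theta$ and $J$ evaluated at $z$, we have $\theta=J(z-z_0)+O(\|\theta\|^2)$. Hence

$$\theta(z-M\theta)=(I-JM)\theta+O(\|\theta\|^2)=(J-JMJ)(z-z_0)+O(\|\theta\|^2)=O(\rho).$$

So $\pi(z-M\theta(z))$ is within $O(\rho)$ of $S$. For large $C$, the form

$$\pi(z-M\theta(z))+C\rho(z,M)\|x\|^{2r}$$

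is therefore nonnegative for all such $(z,M)$. It equals $\pi(z)$ when $z\in Z$ and $M=J(z)^+$. Take $w=(z/R,M/R,t)$, where the extra coordinate $t$ is used only to reach the unit sphere. ∎

*Proposition 1.16:* There is a nonnegative form $U$ of degree $2r+2$ on some $\mathbb R^N$ with the following property. For each $f\in P_{m,2r}$ there are a linear isometry $A:\mathbb R^m\to\mathbb R^N$ and a constant $c>0$ such that $U(Ax)=c\|x\|^2f(x)$.

*Proof:* Write the family of Lemma 1.15 as $f_w=\sum_\alpha w^\alpha b_\alpha$ with $b_\alpha\in H_{m,2r}$. Here $\alpha$ runs over the words of length at most $L$ in the letters $1,\dots,n$, where $L\ge1$, and $w^\alpha$ is the corresponding product of coordinates.

Take variables $z=(z_\alpha)$ with $z_\alpha\in\mathbb R^m$, and write $x=z_\emptyset$. Define

$$R(z)=\big(\|z\|^2-(L+1)\|x\|^2\big)^2+\sum_{|\beta|<L}\sum_i\|z_{\beta i}x^T-z_\beta z_i^T\|^2,$$

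$$U_0(z)=\sum_\alpha\Big(\langle z_\alpha,x\rangle\,b_\alpha(x)+\frac1{2r}\sum_{\alpha=\beta i\gamma}\big(\langle z_\beta,z_i\rangle-\langle z_{\beta i},x\rangle\big)\,(D_{z_\gamma}b_\alpha)(x)\Big).$$

The inner sum runs over all ways of splitting $\alpha$ into a word, a letter, and a word.

For a unit vector $w$, let $A_wx=(w^\alpha x)_\alpha$. Then

$$\|A_wx\|^2=(L+1)\|x\|^2,\qquad R(A_wx)=0,\qquad U_0(A_wx)=\|x\|^2f_w(x).$$

So it suffices to show that $U_0\ge-CR$ on the unit sphere for some $C$. We may then take $U=U_0+C\|z\|^{2r-2}R$ and $A=A_w/\sqrt{L+1}$, where $f_w$ is a positive multiple of $f$.

Since $U_0$ is bounded on the sphere, we need only consider unit vectors $z$ for which $R(z)=\eta^2$ is small. For these, $\|x\|$ is bounded away from zero. Put $y_\alpha=\langle z_\alpha,x\rangle/\|x\|^2$ and $w_i=y_i$. These numbers are bounded.

Applying the matrices in $R$ to $x/\|x\|^2$ gives $z_{\beta i}=w_iz_\beta+O(\eta)$. By induction,

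$$z_\alpha=w^\alpha x+O(\eta),\qquad y_\alpha=w^\alpha+O(\eta).$$

The first term of $R$ now gives $\sum_{j=0}^L\|w\|^{2j}=L+1+O(\eta)$. Thus $\|w\|\le2$, and so $f_w\ge0$.

The components of the $z_\alpha$ orthogonal to $x$ are $O(\eta)$. Hence

$$\langle z_\beta,z_i\rangle-\langle z_{\beta i},x\rangle=\|x\|^2(y_\beta w_i-y_{\beta i})+O(\eta^2),$$

and this quantity is itself $O(\eta)$. By Euler's identity, $\frac1{2r}(D_{z_\gamma}b_\alpha)(x)=w^\gamma b_\alpha(x)+O(\eta)$. Finally, we have the telescoping sum

$$y_\alpha+\sum_{\alpha=\beta i\gamma}(y_\beta w_i-y_{\beta i})\,w^\gamma=w^\alpha .$$

Together these give $U_0(z)=\|x\|^2f_w(x)+O(\eta^2)\ge-CR(z)$. ∎

*Proof of Theorem 1.14:* Either identity implies that $f\ge0$, by Theorem 1.1.

Conversely, apply Proposition 1.4 to $U$ for part 1, and apply Theorem 1.13 to $U$ for part 2. This gives $p$, $e$, and $F_0$, independent of $f$ and of the stated degrees, with $\phi_{p,e}(F_0(z))[e]=U(z)$ on the unit sphere.

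Given $f\in P_{m,2r}$, take $A$ from Proposition 1.16. A suitable positive multiple $F$ of $F_0\circ A$ satisfies $\phi_{p,e}(F(x))[e]=f(x)$ on the unit sphere. The identity follows by homogeneity. ∎

### G. Discussion

Hyperbolic certificates satisfy a version of Hilbert's 17th problem in which the multiplier is fixed and its degree does not depend on the number of variables. The cost lies elsewhere. In Theorem 1.14 we have no useful bound on the number of variables of $p$, and the search for $F$ is not a convex problem. So the results concern the existence of certificates and do not give an efficient algorithm for finding them.

Theorem 1.6 requires $m$ to be large in terms of $r$. For fixed $m\ge4$ and $r\ge2$, our results place the least exponent of $\|x\|$ that works for all of $P_{m,2r}$ between $2r/3$ and $2r-2$. We do not know its growth rate as $r\to\infty$.
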